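\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Transient Temperature in Dynamic Line Ratings:\\ A Short Proof of the Closed-Form Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rating an overhead line over a short dispatch interval requires its transient temperature, which obeys a differential equation with a quartic radiation term. Rabecq, Lee, and Sun solved this equation in closed form and built a multi-period optimal power flow model on the solution. Their proof uses the discriminant of a quartic and a partial-fraction expansion with four unknown coefficients. We prove the same formula, under the same hypotheses, with neither tool. The quartic is a product of two monic quadratics, whose difference is linear. The two constants $g_1,g_2$ in the formula are values of this linear function, and multiplying them together gives the identity that proves the theorem. The argument is self-contained, uses only real numbers, and computes no partial-fraction coefficients.
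\end{abstract}

\section{Introduction}

\begin{table}[t]
\caption{Variables and parameters for one line}
\label{tab:notation}
\centering
\begin{tabular}{|c|p{0.62\columnwidth}|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline
\multicolumn{2}{|c|}{\textbf{Variables}}\\
\hline
$T(t)$, $T_0$ & Temperature at time $t$ and at time $0$\\
$\tau(T)$ & Time at which temperature $T$ is reached\\
$\iota$ & Squared current magnitude\\
\hline
\multicolumn{2}{|c|}{\textbf{Physical Parameters}}\\
\hline
$m$, $R$ & Mass and resistance per unit length\\
$c_p$, $D_0$, $\epsilon$ & Specific heat, diameter, emissivity\\
$q^s$, $q^c$ & Solar gain, convective loss\\
$T_a$, $\sigma$ & Air temperature, Stefan--Boltzmann constant\\
$\Delta$ & Length of a dispatch interval\\
\hline
\end{tabular}
\end{table}

\IEEEPARstart{D}{ynamic} line ratings adapt the admissible current of a transmission line to the weather. A conductor takes longer to reach thermal equilibrium than a dispatch interval lasts, so a steady-state rating can leave capacity unused. To recover it, Rabecq, Lee, and Sun \cite{rls} place the transient heat equation inside an AC optimal power flow model. Their model rests on a closed-form solution of that equation \cite[Theorem~5]{rls}, which is the subject of this paper. We do not revisit their propositions on the convergence of the optimization algorithm.

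The equation has a longer history in heat transfer. Analytic transients for internally heated thin bodies, cooled by convection and radiation, were reported in 1962 \cite{nse}. De Vogeleer, Jouvelot, and Memmi \cite[Eq.~(10)]{djm} solve the same quartic equation with three logarithms and an arctangent, using four coefficients written in terms of the real and complex roots. They credit a special case to Besson \cite{besson}. The formula of \cite{rls} has the same shape, with the coefficients reduced to explicit functions of the two real roots.

Most of the work lies in this reduction. The proof in \cite{rls} counts the real roots with the quartic discriminant and sets up a partial-fraction expansion with four unknowns. It states their values, leaving the algebra and the final collection of terms to the reader. Two textbook methods shorten the calculation. Heaviside's cover-up rule \cite{orloff} gives the coefficients at the real poles at once. The other two must still be solved for, simplified by cancelling a common factor, and recombined into the arctangent coefficient. Alternatively, the residue formula gives the primitive $\sum_z \log(T-z)/P'(z)$ of $1/P$, summed over the roots of the quartic $P$. To reach the stated formula, one must then find the non-real roots, evaluate and rationalize their residues, and convert the complex logarithms to real form. Table~\ref{tab:compare} summarizes these approaches.

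\begin{table}[t]
\caption{Routes to the closed form}
\label{tab:compare}
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Approach} & \textbf{Coefficients to find} & \textbf{Use of non-real roots}\\
\midrule
\cite{djm} & 4 & In the coefficients\\
\cite{rls} & 4 & Discriminant test\\
Residue formula & 4 & Residues, logarithms\\
\textbf{This work} & \textbf{None} & \textbf{None}\\
\bottomrule
\end{tabular}
\end{table}

This work replaces the coefficient calculation by one product of two binomials. We subtract the two quadratic factors of $P$ and observe that the constants $g_1,g_2$ of the formula are the values of the linear difference at the real roots. Expanding $g_1g_2$ in this form verifies all the terms of the formula together. The same factorization also counts the real roots.

The formula is due to the authors cited above, and our tools are classical: the subtraction is the first step of Euclid's algorithm, and the resulting relation is a B\'ezout identity for the resultant of the two factors. Our contribution is only the shorter argument.

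Section~\ref{sec:dyn} states the model and the theorem, and deduces the long-time behavior. Section~\ref{sec:conc} concludes. Appendix~\ref{app:proof} contains the complete proof of the theorem.

\section{Solution of the Temperature Dynamics}\label{sec:dyn}

\subsection{Dynamics on one dispatch interval}

We fix one line, carrying a constant current on $[0,\Delta]$. In the notation of Table~\ref{tab:notation}, its heat balance \cite{ieee738,rls} is
\begin{equation}\label{eq:heat}
mc_p\frac{dT}{dt}=R(T)\iota+q^s-q^c(T)-\pi D_0\epsilon\sigma\,(T^4-T_a^4).
\end{equation}
We work under the three hypotheses of \cite{rls}.

\begin{assumption}\label{ass:r}
The resistance is a constant, $R(T)=r$.
\end{assumption}

\begin{assumption}\label{ass:w}
The weather does not change on $[0,\Delta]$, so no heat flux depends explicitly on time.
\end{assumption}

\begin{assumption}\label{ass:c}
Convection is affine: $q^c(T)=k^cT+k^{0,c}$.
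\end{assumption}

\begin{theorem}[Closed form {\cite[Theorem~5]{rls}}]\label{thm:main}
Under Assumptions \ref{ass:r}--\ref{ass:c}, equation \eqref{eq:heat} is equivalent to
\begin{equation}\label{eq:ode}
\frac{dT}{dt}=-K_4T^4-K_1T+K_0,
\end{equation}
where
\begin{gather*}
K_4=\frac{\pi D_0\epsilon\sigma}{mc_p},\qquad K_1=\frac{k^c}{mc_p},\\
K_0=\frac{\pi D_0\epsilon\sigma T_a^4+q^s-k^{0,c}+r\iota}{mc_p}.
\end{gather*}
Let $K_4>0$ and $K_0>0$. Then
\[
P(T):=T^4+\frac{K_1}{K_4}T-\frac{K_0}{K_4}
\]
has exactly two real roots, $s_1>0$ and $-s_2<0$. Set
\begin{gather*}
p=s_2-s_1,\qquad q=s_1^2-s_1s_2+s_2^2,\\
g_1=3s_1^2-2s_1s_2+s_2^2,\qquad g_2=s_1^2-2s_1s_2+3s_2^2,\\
g_3=3s_1^2-2s_1s_2+3s_2^2.
\end{gather*}
The solution of \eqref{eq:ode} with $T(0)=T_0$ is constant if $P(T_0)=0$. Otherwise it is given implicitly by $t=\tau(T)$, where
{\small
\begin{align}
\tau(T)={}&\frac1{K_4}\Bigg[\frac{p}{g_1g_2}\log\frac{|T^2-pT+q|}{|T_0^2-pT_0+q|}\notag\\
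&-\frac1{s_1+s_2}\bigg(\frac1{g_1}\log\frac{|T-s_1|}{|T_0-s_1|}-\frac1{g_2}\log\frac{|T+s_2|}{|T_0+s_2|}\bigg)\notag\\
&+\frac{4s_1s_2}{g_1g_2\sqrt{g_3}}\bigg(\!\arctan\frac{2T-p}{\sqrt{g_3}}-\arctan\frac{2T_0-p}{\sqrt{g_3}}\bigg)\Bigg].\label{eq:tau}
\end{align}}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

\begin{remark}
No condition is placed on the sign of $K_1$ or on $T_0$. The case $P(T_0)=0$, left implicit in \cite{rls}, is listed separately because \eqref{eq:tau} is then undefined. The proof never divides by $p$, so it includes purely radiative cooling, where $K_1=p=0$.
\end{remark}

\subsection{Approach to the steady state}

For every physical initial temperature, \eqref{eq:tau} describes the whole forward trajectory, and hence a dispatch interval of any length. This also recovers \cite[Proposition~7]{rls}.

\begin{proposition}
Let $K_4,K_0>0$, $T_0>-s_2$, and $T_0\ne s_1$. The solution of \eqref{eq:ode} exists for all $t\ge0$ and tends monotonically to $s_1$.
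\end{proposition}
\begin{proof}
Appendix~\ref{app:proof} shows that $\tau'=-1/(K_4P)$ and $g_1>0$. On $(-s_2,\infty)$, $P$ has the sign of $T-s_1$, so $\tau$ increases strictly from $0$ as $T$ moves from $T_0$ toward $s_1$. The term of \eqref{eq:tau} containing $\log|T-s_1|$ tends to $+\infty$, while the others stay bounded. The inverse of $\tau$ is therefore defined on $[0,\infty)$, solves \eqref{eq:ode}, and tends monotonically to $s_1$.
\end{proof}

\section{Conclusions}\label{sec:conc}

The closed-form conductor temperature of \cite{rls} was proved from the fact that two monic quadratics differ by a linear function. The proof needs no discriminant, linear system, or complex arithmetic. It also explains the constants: $g_1$ and $g_2$ are the values of the irreducible quadratic factor at the two equilibria, and $-g_3$ is the discriminant of that factor.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

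\begin{proof}
Inserting the assumptions in \eqref{eq:heat} and dividing by $mc_p$ gives \eqref{eq:ode}, which for $K_4>0$ reads $dT/dt=-K_4P(T)$.

\emph{Roots.} Since $P(0)<0$ and $P(T)\to+\infty$ as $T\to\pm\infty$, there are roots $s_1>0>-s_2$. Put $a=T-s_1$ and $b=T+s_2$. Then $ab=T^2+pT-s_1s_2$ divides $P$. As $P$ has no $T^3$ or $T^2$ term, the quotient is
\[
Q=T^2-pT+(p^2+s_1s_2)=T^2-pT+q.
\]
We have $4Q=(2T-p)^2+g_3$ with $g_3=3p^2+4s_1s_2>0$. Hence $Q>0$, and $P=abQ$ has no other real root.

\emph{The product $g_1g_2$.} The difference
\[
L:=Q-ab=s_1^2+s_2^2-2pT
\]
takes the values $g_1$ at $s_1$ and $g_2$ at $-s_2$. Both are positive, because $L=Q$ at these points. Since $L$ has slope $-2p$,
\[
g_1=L+2pa,\qquad g_2=L+2pb
\]
for every $T$. With $M:=L+2p(a+b)$, it follows that
\begin{gather}
g_2b-g_1a=(b-a)M,\label{eq:diff}\\
g_1g_2=LM+4p^2ab=MQ-(M-4p^2)\,ab.\label{eq:prod}
\end{gather}
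Also, $a+b=2T+p$ and $s_1^2+s_2^2=p^2+2s_1s_2$ give
\begin{equation}\label{eq:num}
M-4p^2=p(2T-p)+2s_1s_2.
\end{equation}

\emph{The formula.} The arctangent in \eqref{eq:tau} has derivative $\sqrt{g_3}/(2Q)$, and $s_1+s_2=b-a$. So, wherever $P\neq0$,
\begin{align*}
K_4g_1g_2\,\tau'(T)
&=\frac{p(2T-p)+2s_1s_2}{Q}-\frac{g_2b-g_1a}{(b-a)\,ab}\\
&=\frac{M-4p^2}{Q}-\frac{M}{ab}
=-\frac{g_1g_2}{P},
\end{align*}
by \eqref{eq:num} and \eqref{eq:diff}, and then \eqref{eq:prod}. Thus $\tau'=-1/(K_4P)$.

The right side of \eqref{eq:ode} is a polynomial, so solutions are unique. A solution starting at a root of $P$ is therefore constant, and any other stays in the component of $\{P\ne0\}$ containing $T_0$. In the latter case, $\frac{d}{dt}\tau(T(t))=1$ and $\tau(T_0)=0$ give $\tau(T(t))=t$. This determines $T(t)$, since $\tau$ is strictly monotone on that component.
\end{proof}

\end{document}
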